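\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Diff}{\mathrm{Diff}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Nonsmooth transport maps as flows\\ of driftless control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which transport maps are time-one flows of a smooth, controllable, driftless control-affine system under a continuous, compactly supported, time-varying feedback, with almost everywhere unique trajectories. On an open subset of $\R^n$, the optimal map for the quadratic cost is such a flow whenever the two measures are supported in a compact convex subset and the first is absolutely continuous. The feedback is smooth outside finitely many times and has any prescribed concave non-Osgood modulus of continuity, with a constant independent of the measures. This fails for every Osgood modulus. For compactly supported measures on a manifold of dimension at least two, a transport map is such a flow if and only if its restriction to some set of full measure is continuous. If the system is also bracket generating, almost every particle can be moved at a speed arbitrarily close to the least possible one.
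\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_m$ be smooth vector fields on a connected $n$-dimensional manifold $M$, and consider the driftless control-affine system
\begin{equation}\label{eq:system}
\dot x=\sum_{i=1}^m u_if_i(x).
\end{equation}
Given a map $T$ that transports a probability measure $\mu$ to a probability measure $\nu$, we look for a time-varying feedback $\bu(t,x)$ whose flow at time one is $T$.

Caponigro and Vicari~\cite{CV} solved this problem for the optimal map of the quadratic cost, when \eqref{eq:system} is controllable in an open set $E\subset\R^n$. They assume that $\mu$ and $\nu$ live on a smooth, bounded, uniformly convex domain $\Omega$ with $\overline\Omega\subset E$, and that both have smooth positive densities on $\overline\Omega$. These hypotheses make $T$ a diffeomorphism. Without them $T$ may be discontinuous or non-injective, and then it is not the flow of any feedback satisfying a Lipschitz or an Osgood condition in $x$. We show that every concave modulus of continuity $\omega$ with $\int_0^1dr/\omega(r)<\infty$ is enough. In particular, the feedback can be H\"older continuous of all exponents below one.

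We prove two results. The main one, Theorem~\ref{thm:main}, removes the regularity assumptions of~\cite{CV} and asks nothing more of the system. Let $\mu,\nu$ be arbitrary probability measures on a compact convex set $K\subset E$. We construct a feedback whose trajectories from each $x\in K$ end precisely at the points of $\partial\psi(x)$, where $\psi$ is a Brenier potential. If $\mu$ is absolutely continuous, the trajectory from $\mu$-almost every $x$ is unique and ends at $T(x)$. The feedback is smooth outside $2n$ instants, Lipschitz in $t$ and $\omega$-continuous in $x$, with bounds that do not depend on $\mu$ and $\nu$. Under the hypotheses of~\cite{CV} it is smooth in $(t,x)$ and obeys the same bounds, so the conclusion is stronger in that case too.

The second result, Theorem~\ref{thm:manifold}, describes all realizable transport maps between compactly supported measures, for a controllable system in dimension $n\ge2$. They are the maps whose restriction to some set of full measure is continuous. If the system is bracket generating, the control applied to almost every particle $x$ can moreover be kept below $d(x,T(x))+\eps$, where $d$ is the sub-Riemannian distance.

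Both proofs split the transport into finitely many continuous maps, each of which changes one coordinate monotonically, and their set-valued inverses. Each of these maps is produced by a single vector field $f_i$, after a smooth feedback has aligned the coordinate lines with $f_i$. Controllability is therefore used only on smooth maps.

\subsection{Contents}

Section~\ref{sec:manifold} treats general transport maps on a manifold. The monotone building blocks are realized in Subsection~\ref{sec:elementary}, and the two parts of Theorem~\ref{thm:manifold} are proved in Subsections~\ref{sec:equivalence} and~\ref{sec:speed}.

Section~\ref{sec:opt} concerns the quadratic cost in $\R^n$. We recall the necessary facts in Subsection~\ref{sec:prelopt} and prove Theorem~\ref{thm:main} in Subsection~\ref{sec:main}. Both theorems rely on a statement about scalar equations with parameters, Proposition~\ref{prop:scalar}. Its proof uses no other result of the paper and is postponed to Subsection~\ref{sec:scalar}.

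We first review earlier work and fix the notation.

\subsection{State of the art}

Khesin and Lee~\cite{KL} extended Moser's theorem on volume forms to bracket-generating distributions. Agrachev and Caponigro~\cite{AC} proved that a controllable driftless system on a compact manifold produces every diffeomorphism isotopic to the identity. Arguill\`ere and Tr\'elat~\cite{AT} obtained exact reachability for diffeomorphisms of Sobolev class $H^s$, $s>n/2+1$. The theorem of~\cite{CV}, which is the closest to ours, adapts~\cite{AC} to smooth optimal maps. The approximation of such maps by open-loop controls is studied in~\cite{SF}, and diffeomorphisms are factored into optimal maps in~\cite{AG}. In all these works the target is a diffeomorphism. For controllable linear systems, Raginsky~\cite{Rag} realizes maps that are monotone after linear changes of variables.

For nonsmooth measures, most results concern the cost defined by the system itself. Optimal maps for this cost were constructed by Agrachev and Lee~\cite{AL} and by Figalli and Rifford~\cite{FR}. Elamvazhuthi~\cite{Ela} proved a Benamou--Brenier formula with measurable feedback, and uniqueness for the resulting continuity equation in the absence of singular minimizers; see also~\cite{CGP}. There the coupling is selected by the cost and cannot be prescribed. For localized controls acting in all directions, Duprez, Morancey and Rossi~\cite{DMR} showed that exact controllability of the continuity equation fails with Lipschitz controls and holds, under a geometric condition, with Borel ones. We know of no earlier result that realizes general nonsmooth optimal maps by a continuous feedback of an underactuated driftless system.

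Several ideas below come from elsewhere. Lemma~\ref{lem:local} and its use follow~\cite{AC}. Shrinking a diffeomorphism, to make it cheap in a norm weaker than $C^1$, is a device of Bauer and Maor~\cite{BM}. Colombo and Kumar~\cite{CK} use non-Osgood fields that carry a Cantor set onto a cube in order to prove nonuniqueness. The coding in Lemma~\ref{lem:cube} is the one behind Lebesgue's space-filling curve. Section~\ref{sec:opt} uses Minty's parametrization of a monotone graph~\cite{Minty} and the changes of variables of the partial Legendre transform.

\subsection{Preliminaries}

Throughout, $M$ is a smooth connected manifold without boundary, not necessarily compact. We denote by $\dist$ a Riemannian distance on $M$, or the Euclidean distance if $M$ is an open subset of $\R^n$. The fields $f_i$ need not be complete. The support of a map of a space to itself is the closure of the set of points it moves. We write $\Diff_c(M)$ for the group of end points of compactly supported smooth isotopies starting at the identity, $e^{tf}$ for the flow of $f$, and $P_*f=(DP\,f)\circ P^{-1}$.

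\begin{definition}
System~\eqref{eq:system} is \emph{controllable} in $M$ if any two points are joined, in time one, by a solution in $M$ with a bounded measurable control $w:[0,1]\to\R^m$. The infimum of $\|w\|_\infty$ over the controls joining $x$ to $y$ is denoted by $d(x,y)$. The system is \emph{bracket generating} if the $f_i$ and their iterated Lie brackets span every tangent space.
\end{definition}

Here $\R^m$ carries the Euclidean norm. By reparametrization, $d(x,y)$ is also the infimum of $\int_0^1|w|\,dt$. By the Chow--Rashevskii theorem, a bracket-generating system is controllable, and $d$ is then a distance that induces the topology of $M$.

A \emph{feedback} is a continuous, compactly supported map $\bu:[0,1]\times M\to\R^m$. Its \emph{trajectories} are the solutions on $[0,1]$ of $\dot x=\sum_iu_i(t,x)f_i(x)$. At least one trajectory starts from each point. If exactly one starts from $x$, we denote it by $\phi^t_\bu(x)$.

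\begin{definition}
A feedback $\bu$ \emph{generates} a map $T:M\to M$ if, for every $x$, exactly one trajectory starts from $x$, and $\phi^1_\bu(x)=T(x)$. It \emph{realizes $T$ $\mu$-a.e.} if this holds for $\mu$-almost every $x$.
\end{definition}

We use the word ``generates'' in the same way for time-dependent vector fields. Trajectories may merge, so a generated map need not be injective.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is \emph{non-Osgood} if $\int_0^1dr/\omega(r)<\infty$. Examples are $r^\alpha$ with $0<\alpha<1$, and $r\log^2(1/r)$ continued as a constant for $r\ge e^{-2}$.

\begin{definition}
An \emph{$\omega$-feedback} is a feedback $\bu$ with support in $(0,1)\times M$ that is $C^\infty$ outside finitely many values of $t$, called \emph{singular times}, and that satisfies
$$
|\bu(t,x)-\bu(t',x')|\le C\big(|t-t'|+\omega(\dist(x,x'))\big)
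$$
for some $C$. The least such $C$ is denoted by $[\bu]_\omega$. A \emph{smooth feedback} is one with no singular times.
\end{definition}

Note that $\|\bu\|_\infty\le[\bu]_\omega$. By concavity, $r/\omega(r)$ is nondecreasing. It follows that a smooth change of variables, or multiplication by a smooth function, increases $[\bu]_\omega$ by at most a constant factor, as long as the supports stay in a fixed compact set.

\begin{remark}\label{rem:operations}
We shall use three operations on $\omega$-feedbacks.

(a) \emph{Concatenation.} Running $k$ of them in succession, each $k$ times faster, gives an $\omega$-feedback. The largest of the norms $\|\cdot\|_\infty$ is multiplied by $k$, and the largest of the constants $[\,\cdot\,]_\omega$ by at most $k^2$. If $\bu$ realizes $T$ $\mu$-a.e.\ and $\bu'$ realizes $T'$ $T_\#\mu$-a.e., their concatenation realizes $T'\circ T$ $\mu$-a.e.

(b) \emph{Reversal.} Suppose that $\bu$ generates $S$. The trajectories of $-\bu(1-t,\cdot)$ from $x$ correspond bijectively, through their end points, to the points of $S^{-1}(\{x\})$.

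(c) \emph{Conjugation.} Let $P$ be generated by a smooth feedback, and let $X=P_*(af_i)$ with $a\in C_c^\infty(M)$. Suppose that $bX$ generates $S$, where $b$ is a scalar $\omega$-feedback. Then $P^{-1}\circ S\circ P$ is generated by the $\omega$-feedback whose only nonzero component is $u_i(t,x)=a(x)b(t,P(x))$. Hence $S$ is generated by a concatenation of three $\omega$-feedbacks, which is smooth if $b$ is.
\end{remark}

\section{Realization of transport maps on a manifold}\label{sec:manifold}

In this section we determine which transport maps are flows of~\eqref{eq:system}.

\begin{definition}
A Borel map $T:M\to M$ is \emph{$\mu$-essentially continuous} if its restriction to some set of full $\mu$-measure is continuous.
\end{definition}

By inner regularity, this set can be taken $\sigma$-compact.

\begin{theorem}\label{thm:manifold}
Let $n\ge2$, let \eqref{eq:system} be controllable in $M$, and let $\omega$ be a non-Osgood modulus. Let $\mu,\nu$ be compactly supported probability measures on $M$, and let $T$ be a Borel map with $T_\#\mu=\nu$. The following are equivalent:
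\begin{itemize}
\item[$(i)$] $T$ is $\mu$-essentially continuous;
\item[$(ii)$] some feedback realizes $T$ $\mu$-a.e.;
\item[$(iii)$] some $\omega$-feedback realizes $T$ $\mu$-a.e.
\end{itemize}
If they hold and \eqref{eq:system} is bracket generating, then for every $\eps>0$ the feedback in $(iii)$ can be chosen so that
\begin{equation}\label{eq:speed}
\sup_{0\le t\le1}|\bu(t,\phi^t_\bu(x))|\le d(x,T(x))+\eps\qquad\text{for $\mu$-a.e. }x.
\end{equation}
\end{theorem}

\begin{remark}
Controllability is needed already for Dirac masses. The assumption $n\ge2$ is needed because unique trajectories on a line cannot change their order. Every trajectory from $x$ to $T(x)$ has $\int_0^1|\bu|\,dt\ge d(x,T(x))$. Thus, in the bracket-generating case, \eqref{eq:speed} gives for $1\le p<\infty$
$$
\inf_\bu\int_M\int_0^1|\bu(t,\phi^t_\bu(x))|^p\,dt\,d\mu(x)=\int_Md(x,T(x))^p\,d\mu(x),
$$
where the infimum is over the $\omega$-feedbacks that realize $T$ $\mu$-a.e.
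\end{remark}

\begin{remark}
Let $M$ be a compact Riemannian manifold with $n\ge2$, let $\mu$ be absolutely continuous, and let $T$ be the optimal map from $\mu$ to $\nu$ for the cost $c=\dist^2/2$. By McCann~\cite{McCann}, the $c$-superdifferential of a Kantorovich potential is a closed subset of $M\times M$ whose fibre over $\mu$-a.e.\ $x$ is $\{T(x)\}$. By compactness, $T$ is continuous on the set of these $x$. So Theorem~\ref{thm:manifold} applies to $T$, with no condition on the curvature or on $\nu$.
\end{remark}

\subsection{Elementary maps}\label{sec:elementary}

Let $Q_R=(-R,R)^n$. A \emph{chart} is a smooth embedding $\kappa:Q_{30}\to M$, and its \emph{core} is $\kappa(Q_{1/30})$.

\begin{definition}
A continuous, compactly supported map $\sigma:\R^n\to\R^n$ is \emph{elementary in the direction $j$} if it changes only the coordinate $x_j$, and its $j$-th component is nondecreasing in $x_j$.
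\end{definition}

An elementary map supported in a cube maps that cube onto itself. If $\supp\sigma\subset Q_1$ and $\kappa$ is a chart, we write $\sigma^\kappa$ for $\kappa\circ\sigma\circ\kappa^{-1}$, extended to $M$ by the identity. The first tool is the following result, proved in Subsection~\ref{sec:scalar}.

\begin{proposition}\label{prop:scalar}
Let $\omega$ be a non-Osgood modulus. There is $C=C(n,\omega)$ with the following property. Every elementary map $\sigma$ in the direction $j$ with $\supp\sigma\subset Q_1$ is generated by a field $a(t,x)\partial_j$, where $a$ is a scalar $\omega$-feedback supported in $(0,1)\times\overline Q_{20}$, with at most one singular time and $[a]_\omega\le C$. If $\sigma$ is a diffeomorphism, $a$ can be taken smooth.
\end{proposition}

The second tool is the theorem of Agrachev and Caponigro, in the following form.

\begin{theorem}[after \cite{AC}]\label{thm:AC}
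If \eqref{eq:system} is controllable in $M$, every element of $\Diff_c(M)$ is generated by a smooth feedback.
\end{theorem}

Since \cite{AC} assumes that $M$ is compact, we include the short proof. Its local step will be needed again in Subsection~\ref{sec:speed}.

\begin{lemma}\label{lem:local}
There is $\eps_0=\eps_0(n)>0$ with the following property. Let $Y_1,\dots,Y_n$ be smooth vector fields on $Q_{30}$ with $\|Y_k-\partial_k\|_{C^1}\le\eps_0$. Let $\Phi:\R^n\to\R^n$ be smooth, with $\supp\Phi\subset\overline Q_{25}$ and $\|\Phi-\Id\|_{C^1}\le\eps_0$. Then $\Phi=\Phi_n\circ\dots\circ\Phi_1$, where $\Phi_k$ is generated by $b_kY_k$ for some $b_k\in C_c^\infty((0,1)\times Q_{30})$ with $|b_k|\le1$.
\end{lemma}

\begin{proof}
Cutting off $Y_k-\partial_k$ outside $\overline Q_{25}$, we may assume that $Y_k$ is defined on $\R^n$ and that $\|Y_k-\partial_k\|_{C^1}=O(\eps_0)$. Set $H(x,\xi)=e^{\xi_nY_n}\circ\dots\circ e^{\xi_1Y_1}(x)$. By Gronwall's inequality, $H(x,\xi)-x-\xi$ is $O(\eps_0)$ in $C^1(\R^n\times\overline Q_1)$. By the contraction principle and the implicit function theorem, the equation $H(x,\xi)=\Phi(x)$ has a unique solution $\xi(x)\in\overline Q_1$, which is smooth and $O(\eps_0)$ in $C^1$. It vanishes wherever $\Phi(x)=x$.

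For $0\le s\le1$, the maps
$$
\Psi_{k,s}(x)=H\big(x,(\xi_1(x),\dots,\xi_{k-1}(x),s\xi_k(x),0,\dots,0)\big)
$$
are $C^1$-close to the identity, so they are diffeomorphisms. They are supported in $\overline Q_{25}$ and satisfy $\partial_s\Psi_{k,s}(x)=\xi_k(x)Y_k(\Psi_{k,s}(x))$. Hence $\Phi_k=\Psi_{k,1}\circ\Psi_{k,0}^{-1}$ is generated by $(\xi_k\circ\Psi_{k,s}^{-1})Y_k$. A fixed reparametrization of time makes the coefficient vanish near $s=0$ and $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AC}]
The maps generated by smooth feedbacks form a group $G$. It contains the flows of the fields $af_i$ with $a\in C_c^\infty(M)$, and by controllability these fields have a single orbit. Given $p\in M$, the Orbit Theorem~\cite{Sussmann} therefore provides fields $X_k=(P_k)_*(a_kf_{i_k})$, $k=1,\dots,n$, with $P_k\in G$, that are independent at $p$.

Take a local parametrization $\iota$ with $\iota(0)=p$ and $\partial_k\iota(0)=X_k(p)$, and set $\kappa_p(x)=\iota(rx)$. The fields $Y_k=\kappa_p^*(rX_k)$ tend to $\partial_k$ in $C^1(Q_{30})$ as $r\to0$. Fix a small $r$. By Lemma~\ref{lem:local} and Remark~\ref{rem:operations}(c), $G$ contains every diffeomorphism supported in $\kappa_p(Q_{25})$ that is close enough to the identity in $C^1$. Subdividing time, we see that $G$ contains the end point of every isotopy from the identity supported in $\kappa_p(Q_{25})$. As $p$ varies, these end points generate $\Diff_c(M)$, by the fragmentation lemma~\cite[Lemma 2.1.8]{Banyaga}.
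\end{proof}

Together, the two tools realize elementary maps in any chart.

\begin{proposition}\label{prop:elementary}
Let \eqref{eq:system} be controllable in $M$, let $\omega$ be a non-Osgood modulus, and let $\kappa$ be a chart. There are a constant $C$ and a compact set $K'\subset M$ with the following property. For every elementary map $\sigma$ with $\supp\sigma\subset Q_1$, the map $\sigma^\kappa$ is generated by an $\omega$-feedback $\bu$ supported in $(0,1)\times K'$, with at most one singular time and $[\bu]_\omega\le C$. If $\sigma$ is a diffeomorphism, $\bu$ can be taken smooth.
\end{proposition}

\begin{proof}
Let $j$ be the direction of $\sigma$. Some $f_i$ is nonzero somewhere, so the flow-box theorem gives a chart $\iota$ with $\iota_*\partial_j=\lambda f_i$ for a constant $\lambda\ne0$. If $M$ is orientable, we reflect $x_j$ if necessary, so that $\iota$ and $\kappa$ induce the same orientation. The disc theorem~\cite[Chapter 8, Theorem 3.1]{Hirsch} says that two embeddings of a closed $n$-ball in $M$, equally oriented if $M$ is orientable, differ by an element of $\Diff_c(M)$. Thus there is $P\in\Diff_c(M)$ with $P\circ\kappa=\iota$ on $\overline Q_1$, and
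$$
\sigma^\kappa=P^{-1}\circ\sigma^\iota\circ P.
$$
By Theorem~\ref{thm:AC}, the outer factors are generated by smooth feedbacks, which depend on $\sigma$ only through $j$. The middle factor is generated by the single control $u_i(t,x)=\lambda a(t,\iota^{-1}(x))$, extended by zero, with $a$ as in Proposition~\ref{prop:scalar}.
\end{proof}

\subsection{Proof of the equivalence in Theorem~\ref{thm:manifold}}\label{sec:equivalence}

We decompose $T$ into maps that act in one chart, and each of these into elementary maps and their inverses.

\begin{definition}
A \emph{move in $U$} is a continuous map $S$, defined on a $\sigma$-compact subset $Y$ of the ambient manifold, such that $S(x)\ne x$ only if both $x$ and $S(x)$ belong to $U$.
\end{definition}

A word $\sigma_N^{\pm1}\cdots\sigma_1^{\pm1}$ in elementary maps acts on sets, the exponent $-1$ denoting the preimage. We say that it \emph{sends $x$ to $y$} if, starting from $\{x\}$, each letter produces a set with exactly one point, and the last set is $\{y\}$.

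\begin{lemma}\label{lem:cube}
Let $n\ge2$, let $S:Y\to\R^n$ be a move in $Q_{1/30}$, and let $\lambda$ be a finite measure concentrated on $Y$. There is a word of $4n+2$ elementary maps supported in $Q_1$ that sends $x$ to $S(x)$ for $\lambda$-a.e.\ $x$. The directions and the exponents of its letters depend only on $n$.
\end{lemma}

The idea is to store the whole point $x$ in its first coordinate. The other coordinates can then be erased and rewritten.

\begin{proof}
We change variables by $x\mapsto6x+v$, with $v\in(1/4,3/4)^n$. Then $S$ becomes a move in $(0,1)^n$, and we may use elementary maps supported in $\overline Q_5$. Excluding countably many values of each $v_j$, we may assume that for $\lambda$-a.e.\ $x$ no coordinate of $x$ or of $S(x)$ is a dyadic rational. We discard the other points of $Y$. Let $D$ be the set of points of $(0,1)^n$ with no dyadic coordinate.

For a given direction $j$, write $s=x_j$ and let $y$ denote the remaining coordinates. Suppose that $h(s,y)$ is continuous, nondecreasing in $s$, and equal to $s$ for $|s|\ge4$. If $\eta(y)\in[0,1]$ is a compactly supported cutoff, then
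\begin{equation}\label{eq:cutoff}
(s,y)\mapsto\big((1-\eta(y))s+\eta(y)h(s,y),\,y\big)
\end{equation}
is elementary.

\emph{Step 1: opening gaps.} For a non-dyadic $s=\sum_{k\ge1}s_k2^{-k}\in(0,1)$, with $s_k\in\{0,1\}$, set $z(s)=(3^n-1)\sum_ks_k3^{-nk}$. Let $c:[0,1]\to[0,1]$ be the corresponding Cantor function. It is continuous and nondecreasing, and $c^{-1}(\{s\})=\{z(s)\}$ for non-dyadic $s$. Extend $c$ by $0$ on $[-3,0]$, by $1$ on $[1,3]$, by the identity outside $(-4,4)$, and affinely on the two remaining intervals.

Let $\gamma_j$ be the map \eqref{eq:cutoff} in the direction $j$ with $h=c(s)$, where $\eta$ equals $1$ on $[-4,4]^{n-1}$ and is supported in $[-5,5]^{n-1}$. A point with $x_j$ non-dyadic has exactly one preimage under $\gamma_j$. Hence the word $\gamma_n^{-1}\cdots\gamma_1^{-1}$ sends each $x$ with no dyadic coordinate to a point $\hat x$, and $\gamma_1\cdots\gamma_n$ sends $\hat x$ back to $x$. If $x\in D$, then $\hat x=(z(x_1),\dots,z(x_n))$. If $x\notin D$, then $\hat x\notin\overline Q_3$. Indeed, a coordinate with $|x_j|>4$ never changes, while on $\overline Q_4$ the word applies $c^{-1}$ to every coordinate.

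All the other letters will be supported in $\overline Q_3$, so they and their inverses do not affect $\hat x$ when $x\notin D$. They are of the form \eqref{eq:cutoff}, where $\eta$ equals $1$ on $[0,1]^{n-1}$ and is supported in $[-2,2]^{n-1}$.

\emph{Step 2: coding.} For $i=1,2$, let $L_i$ be an elementary homeomorphism that, on $[0,1]^n$, replaces $x_i$ by $\sum_j3^{-j}x_j$. To obtain it, extend this function of $s=x_i$ piecewise affinely, so that it equals $s$ for $|s|\ge3$. For $x\in D$, the point $L_i(\hat x)$ lies in $[0,1]^n$, and its $i$-th coordinate is
$$
Z(x)=\sum_{j=1}^n3^{-j}z(x_j).
$$
The ternary digit of $Z(x)/(3^n-1)$ in position $nk+j$ is the $k$-th binary digit of $x_j$, and the first $n$ digits are zero. Binary digits are continuous on $D$, and ternary expansion embeds the compact space of $0$--$1$ sequences in $\R$. Therefore $Z$ is a homeomorphism from $D$ onto $Z(D)$.

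\emph{Step 3: rewriting a coordinate.} Let $W\subset[0,1]^{n-1}$ be nonempty and let $G:W\to[0,1]$ be continuous. We construct a word $(\sigma')^{-1}\sigma$ that sends $(s,y)$ to $(G(y),y)$ for all $s\in[0,1]$ and $y\in W$. Set
\begin{align*}
A^-&=\{(s,y)\in\R\times W:s\le G(y)\},\\
A^+&=\{(s,y)\in\R\times W:s\ge G(y)\},
\end{align*}
and $q=\dist(\cdot,A^-)-\dist(\cdot,A^+)$. The function $q$ is continuous on $\R^n$ and nondecreasing in $s$. Since $G$ is continuous on $W$, the number $q(s,y)$ has the same sign as $s-G(y)$ whenever $y\in W$.

Let $\theta^\pm(s)$ equal $\pm1$ on $[-1,1]$, equal $s$ for $|s|\ge3$, and be affine in between. Define $\sigma'$ by \eqref{eq:cutoff} with $h=\max\{\theta^-,\min\{q,\theta^+\}\}$, and define $\sigma$ in the same way with $0$ in place of $q$. For $s\in[0,1]$ and $y\in W$ we have $\sigma(s,y)=(0,y)$. For $y\in W$ the function $h(\cdot,y)$ still has the sign of $s-G(y)$ on all of $\R$, so $(G(y),y)$ is the only preimage of $(0,y)$ under $\sigma'$.

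\emph{Step 4: the word.} If $Y\cap D$ is empty, identity maps will do. Otherwise let $x\in Y\cap D$, so that $x'=S(x)\in D$. The word $L_1\gamma_n^{-1}\cdots\gamma_1^{-1}$ sends $x$ to $L_1(\hat x)$, whose first coordinate is $Z(x)$. By Step 2 and the continuity of $S$, the point $L_2(\hat x')$ is a continuous function of $Z(x)\in Z(Y\cap D)$. Using Step 3, we replace the coordinates $2,\dots,n$, one at a time, by those of $L_2(\hat x')$.

The second coordinate is now $Z(x')$, and the first coordinate $z(x_1')$ of $L_2(\hat x')$ is a continuous function of it. One more use of Step 3 leads to $L_2(\hat x')$. Finally, $\gamma_1\cdots\gamma_nL_2^{-1}$ sends this point to $x'$. The whole word has $4n+2$ letters, and by Step 1 it sends each $x\in Y\setminus D$ to $x=S(x)$.
\end{proof}

\begin{lemma}\label{lem:moves}
Let $T$ be $\mu$-essentially continuous, with $\mu$ and $\nu=T_\#\mu$ compactly supported. Let $U_1,\dots,U_A$ be cores of charts such that the sets $U_\alpha\times U_\alpha$ cover the support of $(\Id,T)_\#\mu$. Then, on a set of full $\mu$-measure, $T$ is a composition of four rounds of moves, each round consisting of one move in each of $U_1,\dots,U_A$, in this order.
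\end{lemma}

\begin{proof}
We first clear a small region in each core, in which mass can be stored. Choose smaller concentric open cubes $V_\alpha\subset U_\alpha$ such that the sets $V_\alpha\times V_\alpha$ still cover the support. Then choose pairwise disjoint closed coordinate balls $B_\alpha\subset U_\alpha$ that meet no $\partial V_\beta$. We make these choices so that all $\partial V_\alpha$ and $\partial B_\alpha$ are null for $\mu+\nu$.

Let $H_\alpha$ contract the interior of $B_\alpha$ towards its centre by the factor $1/2$, and be the identity outside $B_\alpha$. The composition $H$ of these maps is a homeomorphism from $M'=M\setminus\bigcup_\alpha\partial B_\alpha$ onto its image, and it maps $V_\beta\cap M'$ into $V_\beta$ for each $\beta$. Choose a closed ball $I_\alpha\subset B_\alpha$ disjoint from the closure of $H(M')$, and an embedding $\iota_\alpha:U_\alpha\to I_\alpha$.

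Let $X$ be a $\sigma$-compact set of full measure on which $T$ is continuous. We may assume that, for $x\in X$, the points $x$ and $T(x)$ avoid all the above boundaries and lie in a common $V_\alpha$. Let $X_\alpha$ be the set of those $x\in X$ for which $\alpha$ is the first such index. The sets $X_\alpha$ are open and closed in $X$. In the four rounds, the move in $U_\alpha$ is respectively:
\begin{enumerate}
\item $H_\alpha$;
\item $\iota_\alpha$ on $H(X_\alpha)$, and the identity elsewhere;
\item $H\circ T\circ H^{-1}\circ\iota_\alpha^{-1}$ on $\iota_\alpha(H(X_\alpha))$, and the identity elsewhere;
\item $H_\alpha^{-1}$.
\end{enumerate}
Each map is restricted to the image of $X$ under the preceding ones. The sets on which the maps of the second and third rounds act are open and closed in that image, by the choice of the $X_\alpha$ and the $I_\alpha$. So all the maps are continuous and all the images are $\sigma$-compact. A point $x\in X_\alpha$ goes successively to $H(x)$, $\iota_\alpha(H(x))$, $H(T(x))$ and $T(x)$.
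\end{proof}

\begin{proof}[Proof of the equivalence]
Assume $(i)$. Since $M$ is connected and $n\ge2$, its diffeomorphisms act transitively on pairs of distinct points. Hence any two points lie in a common core, and by compactness Lemma~\ref{lem:moves} applies to some finite family of cores. Consider one of the resulting moves, together with the image of $\mu$ under the preceding ones. Restrict both to the image of its chart, and apply Lemma~\ref{lem:cube}. For each letter, run the feedback of Proposition~\ref{prop:elementary}, reversed if the exponent is $-1$. By Remark~\ref{rem:operations}, this realizes the move almost everywhere. Concatenating over all the moves gives $(iii)$.

Clearly $(iii)$ implies $(ii)$. Assume $(ii)$, and let $X$ be the set of points $x$ whose trajectory is unique and ends at $T(x)$. Let $x_k\to x$ in $X$. The trajectories from the $x_k$ are equi-Lipschitz and stay in a compact set, and every uniform limit of a subsequence is a trajectory from $x$. Hence $T(x_k)\to T(x)$, which proves $(i)$.
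\end{proof}

\subsection{Proof of the bound on the controls}\label{sec:speed}

To prove \eqref{eq:speed} we show that maps close to the identity need only small controls, however irregular they are.

\begin{lemma}\label{lem:cheap}
Let $n\ge2$, let \eqref{eq:system} be bracket generating, and let $\omega$ be a non-Osgood modulus. For every compact $K\subset M$ and every $\eps>0$ there is $\delta>0$ with the following property. Let $\lambda$ be a probability measure on $K$, and let $S$ be $\lambda$-essentially continuous, with $S(x)\in K$ and $d(x,S(x))\le\delta$ for $\lambda$-a.e.\ $x$. Then $S$ is realized $\lambda$-a.e.\ by an $\omega$-feedback with $\|\bu\|_\infty\le\eps$.
\end{lemma}

\begin{proof}
The construction has two small parameters, $\theta$ and then $r$. We work in many charts at once, so that the number of concatenated pieces depends on neither.

\emph{Step 1: a spanning family.} Let $\hat f_i=\chi f_i$, where $\chi\in C_c^\infty(M,[0,1])$ equals $1$ near $K$. Choose $\ell$ such that the brackets $[f_{i_1},[\dots,[f_{i_k},f_i]]]$ with $0\le k\le\ell$ span the tangent space at every point of $K$. Let $X_1,\dots,X_L$ be the list of the fields
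$$
\big(e^{t_1\hat f_{i_1}}\circ\dots\circ e^{t_k\hat f_{i_k}}\big)_*\hat f_i,\qquad 0\le k\le\ell,\quad t_1,\dots,t_k\in\{0,\theta\}.
$$
The number $L$ does not depend on $\theta$. Up to sign, each of the above brackets is the derivative $\partial_{t_1}\cdots\partial_{t_k}$ of this expression at $0$. It is therefore a uniform limit on $K$, as $\theta\to0$, of difference quotients that are linear combinations of the $X_l$. So for small $\theta$ the $X_l$ span the tangent spaces on $K$, and hence near $K$. Each $X_l$ has the form $P_*\hat f_i$, where $P$ is generated by a smooth feedback bounded by $2\ell\theta$.

\emph{Step 2: charts.} Take a Riemannian metric $g$ on $M$ whose norm near $K$ is $|v|_g=\min\{|\xi|:\sum_l\xi_lX_l=v\}$. For $p\in K$, choose a basis $X_{l_1}(p),\dots,X_{l_n}(p)$ of largest volume among the $X_l(p)$. By Cramer's rule, every $X_l(p)$ has coordinates in $[-1,1]$ in this basis. Hence $J_px=\sum_kx_kX_{l_k}(p)$ satisfies
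$$
L^{-1/2}\max_k|x_k|\le|J_px|_g\le|x|.
$$
Set $\kappa_p(x)=\exp_p(rJ_px)$. For small $r$ these maps are charts, and $Y_k=\kappa_p^*(rX_{l_k})$ tends to $\partial_k$ in $C^1(Q_{30})$ as $r\to0$, uniformly in $p\in K$. The core of $\kappa_p$ contains the open $g$-ball of centre $p$ and radius $\rho=r/(30\sqrt L)$. The image of $\kappa_p$ lies in the ball of radius $30\sqrt n\,r$.

Keep only the charts centred at the points of a maximal $\rho$-separated subset of $K$. Their cores cover $K$, and the balls of radius $\rho/2$ about their centres are disjoint. For small $r$, the balls involved have almost Euclidean volume, so each chart image meets fewer than $N_0=N_0(n,L)$ others. A greedy colouring divides the charts into $N_0$ families with pairwise disjoint images. Subdividing, we get at most $N=N_0L^n$ such families, in each of which $(l_1,\dots,l_n)$ is constant.

\emph{Step 3: elementary maps in one family.} Fix a family and a direction $j$. In each chart of the family, let an elementary map $\sigma$ in the direction $j$ be given, with support in $Q_1$. Let $e_j$ be the $j$-th coordinate vector. The map $x\mapsto e^{x_jY_j}(x-x_je_j)$ tends to the identity in $C^1(Q_{25})$ as $r\to0$, uniformly over the charts. Interpolating with the identity by a fixed cutoff, we obtain for small $r$ a diffeomorphism $\Phi$ that satisfies the hypotheses of Lemma~\ref{lem:local}, with $\partial_j\Phi=Y_j\circ\Phi$ on $Q_{21}$.

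If $a$ is given by Proposition~\ref{prop:scalar}, the field $a(t,\Phi^{-1}(x))Y_j(x)$ generates $\Phi\circ\sigma\circ\Phi^{-1}$. By Lemma~\ref{lem:local}, $\sigma$ is then a composition of $2n+1$ maps, each generated by a field $bY_k$ with $|b|\le C(n,\omega)$. The sequence of indices $k$ depends only on $j$. On $M$, the field $bY_k$ becomes $r(b\circ\kappa_p^{-1})X_{l_k}$. We add these fields over the family and apply Remark~\ref{rem:operations}(c). This generates all the given elementary maps simultaneously, by $3(2n+1)$ successive $\omega$-feedbacks, each bounded by $2\ell\theta+Cr$.

\emph{Step 4: conclusion.} Choose $\delta$ so that any two points of $K$ at $d$-distance at most $\delta$ lie in a common core. Number the charts family by family, and apply Lemma~\ref{lem:moves} to $S$. The moves form at most $4N$ blocks, each consisting of moves in the disjoint charts of one family. The words that Lemma~\ref{lem:cube} provides within a block have the same directions and exponents, so Step 3 carries them out in parallel. Thus $S$ is realized by a concatenation of at most $N'=12N(4n+2)(2n+1)$ pieces, and $\|\bu\|_\infty\le N'(2\ell\theta+Cr)$. Since $N'$ is independent of $\theta$ and $r$, this is at most $\eps$ if $\theta$, and then $r$, were chosen small enough.
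\end{proof}

\begin{proof}[Proof of \eqref{eq:speed}]
We gather the mass into small balls, move the balls along almost shortest paths, and spread the mass out again. Let $K$ be a compact neighbourhood of $\supp\mu\cup\supp\nu$. Choose $\eta\in(0,1/2)$ and then $\delta>0$ so that Lemma~\ref{lem:cheap} holds with $\eta\eps$ in place of $\eps$, and
\begin{equation}\label{eq:eta}
\frac{d(x,y)+3\delta}{1-2\eta}\le d(x,y)+\eps\qquad\text{for all }x,y\in K.
\end{equation}
Cover the two supports by finitely many open coordinate balls contained in $K$, of $d$-diameter less than $\delta$, whose boundaries are null for $\mu+\nu$. Sort the points $x$ by the first ball containing $x$ and the first ball containing $T(x)$. This divides a $\sigma$-compact set $X$ of full measure, on which $T$ is continuous, into finitely many nonempty relatively open sets $X_k$. They satisfy $X_k\subset O_k$ and $T(X_k)\subset O_k'$ for some balls $O_k,O_k'$ of the cover.

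Pick $x_k\in X_k$. Approximating in $L^1$ a control that joins $x_k$ to $T(x_k)$, we find $w_k\in C_c^\infty((0,1),\R^m)$ that steers $x_k$ into $O_k'$, with
\begin{equation}\label{eq:wk}
\|w_k\|_\infty\le d(x_k,T(x_k))+\delta\le d(x,T(x))+3\delta\qquad\text{for all }x\in X_k.
\end{equation}
Let $P_k^t$ be the flow obtained by multiplying $w_k$ by a cutoff equal to $1$ near this trajectory. For $p$ in a neighbourhood $W_k\subset O_k$ of $x_k$, the curve $P_k^t(p)$ is driven by $w_k$ and ends in $O_k'$.

Choose points $p_k\in W_k$ one after another, outside the curves $t\mapsto(P_k^t)^{-1}(P_l^t(p_l))$ for $l<k$. This is possible because a smooth curve has zero volume when $n\ge2$. At every time the points $P_k^t(p_k)$ are distinct. Hence, for small closed balls $B_k\subset W_k$ around $p_k$, the compact tubes $\{(t,P_k^t(p)):0\le t\le1,\ p\in B_k\}$ are pairwise disjoint. Let $\mathbf v$ be a smooth feedback equal to $w_k(t)$ on the $k$-th tube, and let $P=\phi^1_{\mathbf v}$.

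Define $T_1$ on $X_k$ as the restriction of an embedding $O_k\to B_k$. Then $T_1$ is a homeomorphism from $X$ onto its image, so $T_2=T\circ(P\circ T_1)^{-1}$ is continuous on $P(T_1(X))$. The map $T_1$ moves each point within some $O_k$, and $T_2$ moves each point within some $O_k'$. By Lemma~\ref{lem:cheap}, they are realized, $\mu$-a.e.\ and $(P\circ T_1)_\#\mu$-a.e.\ respectively, by $\omega$-feedbacks bounded by $\eta\eps$. Run the first in time $\eta$, then $\mathbf v$ in time $1-2\eta$, and then the second in time $\eta$. This realizes $T=T_2\circ P\circ T_1$. On the first and last intervals the control is at most $\eps$. On the middle interval the required bound follows from \eqref{eq:eta} and \eqref{eq:wk}.
\end{proof}

\section{Optimal transport via continuous feedback}\label{sec:opt}

For the quadratic cost in $\R^n$, convexity gives more than Theorem~\ref{thm:manifold}. We can prescribe the end points of the trajectories from every initial point in a convex set, bound the feedback independently of the measures, and keep it smooth when the optimal map is a diffeomorphism up to the boundary.

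\subsection{Preliminaries on optimal transport}\label{sec:prelopt}

We refer to~\cite{Villani} for the facts recalled here. Let $K\subset\R^n$ be compact and convex, and let $\mathscr P(K)$ be the set of Borel probability measures on $K$. An \emph{optimal plan} between $\mu,\nu\in\mathscr P(K)$ minimizes $\int|x-y|^2d\gamma$ among the measures $\gamma$ on $K\times K$ with marginals $\mu$ and $\nu$. If $(\Id,T)_\#\mu$ is an optimal plan, $T$ is an \emph{optimal map}.

\begin{definition}
A \emph{Brenier potential} for $(\mu,\nu)$ is a finite convex function $\psi$ on a convex open neighbourhood of $K$ such that $\partial\psi(x)\subset K$ for all $x\in K$, and every optimal plan is concentrated on $\{(x,y):y\in\partial\psi(x)\}$.
\end{definition}

Kantorovich duality always provides one, of the form $\psi(x)=\max_{y\in K}(x\cdot y-\varphi(y))$ with $\varphi$ continuous. If $\mu$ is absolutely continuous, the optimal plan is unique and is induced by $T=\nabla\psi$.

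In the setting of~\cite{CV}, $K$ is the closure of a smooth, bounded, uniformly convex domain, and the densities $\rho_\mu,\rho_\nu$ are smooth and positive on $K$. By Caffarelli's boundary regularity theorem (\cite{Caffarelli}; see~\cite[Theorem 12.50]{Villani}), $\psi|_K$ is then smooth up to the boundary, and $\det D^2\psi=\rho_\mu/(\rho_\nu\circ T)>0$. A smooth extension of $\psi|_K$ to a small neighbourhood of $K$ is a Brenier potential with positive definite Hessian.

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let \eqref{eq:system} be controllable in an open set $E\subset\R^n$, let $K\subset E$ be compact and convex, and let $\omega$ be a non-Osgood modulus. There are a constant $C$ and a compact set $K'\subset E$ with the following property. For all $\mu,\nu\in\mathscr P(K)$ and every Brenier potential $\psi$ for $(\mu,\nu)$, there is an $\omega$-feedback $\bu$, with at most $2n$ singular times and
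\begin{equation}\label{eq:uniform}
[\bu]_\omega\le C,\qquad\supp\bu\subset(0,1)\times K',
\end{equation}
for which the following hold.
\begin{itemize}
\item[$(i)$] For every $x\in K$, all trajectories from $x$ end in $\partial\psi(x)$, and each point of $\partial\psi(x)$ is reached by exactly one of them. In particular, every optimal plan is the law of $(x(0),x(1))$ under a probability measure on the trajectories.
\item[$(ii)$] If $\mu$ is absolutely continuous, $\bu$ realizes the optimal map $\mu$-a.e.
\item[$(iii)$] If $\psi$ is smooth with positive definite Hessian near $K$, then $\bu$ is smooth and $\phi^1_\bu=\nabla\psi$ on $K$.
\end{itemize}
\end{theorem}

By the discussion above, part $(iii)$ contains the main theorem of~\cite{CV}.

\begin{remark}
The condition on $\omega$ is sharp. Suppose that $\int_0^1dr/\omega(r)=\infty$. By Osgood's uniqueness theorem, every $\omega$-feedback generates a homeomorphism, so $(ii)$ fails when $\nu$ has an atom. The bound \eqref{eq:uniform} fails even for the smooth data of~\cite{CV}. Indeed, by Osgood's comparison estimate, the time-one maps of all feedbacks satisfying \eqref{eq:uniform} are equicontinuous. Now let $K$ be a ball, normalized to be the unit ball, and let $\mu$ be uniform. For every diffeomorphism $\theta$ of $[0,1]$ equal to the identity near $0$ and $1$, the map $T(x)=\theta(|x|)x/|x|$ is the gradient of a convex function. It is thus optimal from $\mu$ to $T_\#\mu$, which has a smooth positive density. These maps are not equicontinuous.
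\end{remark}

\begin{remark}
The gradient of a convex function is continuous on the set where it exists. For $n\ge2$, Theorem~\ref{thm:manifold} therefore realizes the optimal map $\mu$-a.e.\ whenever $\mu$ is absolutely continuous and both measures have compact support in $E$, even if the convex hull of the supports leaves $E$. We do not claim \eqref{eq:uniform} in that case.
\end{remark}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:elementary} and two lemmas on convex functions. The first modifies the potential away from $K$.

\begin{lemma}\label{lem:extension}
Let $L=1+\max_K|x|$. Let $\psi$ be a finite convex function on a convex open neighbourhood of $K$, with $\partial\psi(K)\subset K$. There is a convex function $\tilde\psi:\R^n\to\R$ such that $\tilde\psi-\psi$ is constant near $K$ and $\nabla\tilde\psi(x)=x$ for $|x|>11L$. If $\psi$ is smooth with positive definite Hessian near $K$, then $\tilde\psi$ can be taken smooth with positive definite Hessian on $\R^n$.
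\end{lemma}

\begin{proof}
Let $K_\rho$ be the closed $\rho$-neighbourhood of $K$. Since $\partial\psi$ is upper semicontinuous, there is $\rho\in(0,1]$ such that $\psi$ is defined near $K_\rho$ and $\partial\psi(K_\rho)\subset K_1$. After subtracting a constant, $|\psi|\le2L^2$ on $K_\rho$. In the smooth case, decrease $\rho$ and choose $\eta\in(0,1/2]$ so that $\psi$ is smooth with $D^2\psi\ge\eta I$ on $K_\rho$. Otherwise let $\eta=0$. Set
\begin{align*}
\psi_1(x)&=\sup\big\{\psi(p)+q\cdot(x-p)+\tfrac\eta2|x-p|^2:\ p\in K_\rho,\ q\in\partial\psi(p)\big\},\\
\psi_2(x)&=\max\big\{\psi_1(x),\ \tfrac12|x|^2-3L^2\big\}.
\end{align*}
Then $\psi_2=\psi_1=\psi$ on $K_\rho$, and $\psi_2-\frac\eta2|x|^2$ is convex. Moreover,
$$
\psi_1(x)\le2L^2+L(|x|+L)+\tfrac14(|x|+L)^2,
$$
so $\psi_2(x)=\frac12|x|^2-3L^2$ for $|x|\ge10L$. In the general case we take $\tilde\psi=\psi_2$.

In the smooth case, let $\psi_3$ be the convolution of $\psi_2$ with a radial mollifier of radius $\eps<1$, so that $D^2\psi_3\ge\eta I$. Set $\tilde\psi=\psi_3+\chi(\psi_2-\psi_3)$, where $\chi$ is a cutoff equal to $1$ near $K$ and supported in the interior of $K_\rho$. The second term tends to zero in $C^2$ as $\eps\to0$, so $D^2\tilde\psi$ is positive definite for small $\eps$.
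\end{proof}

\begin{lemma}\label{lem:factor}
Let $F$ be the gradient of a convex $C^1$ function $\varphi$ on $\R^n$, with $F(x)=x$ outside a compact set. Then $F=\sigma_n\circ\dots\circ\sigma_1$, where $\sigma_k$ is elementary in the direction $k$ and $\supp\sigma_k\subset\supp F$. If $F$ is smooth and $DF$ is positive definite, the $\sigma_k$ are diffeomorphisms.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:mono}
(F(x)-F(x'))\cdot(x-x')\ge0,\quad\text{with equality only if }F(x)=F(x').
\end{equation}
Indeed, the left side is the sum of $\varphi(x')-\varphi(x)-F(x)\cdot(x'-x)\ge0$ and the same expression with $x$ and $x'$ exchanged. If it vanishes, $x'$ minimizes $\xi\mapsto\varphi(\xi)-F(x)\cdot\xi$, so $F(x')=F(x)$.

For $k=0,\dots,n$, set
$$
F^k(x)=(F_1(x),\dots,F_k(x),x_{k+1},\dots,x_n).
$$
These maps are continuous and equal to the identity outside $\supp F$. They are therefore closed maps, and they are onto because they have degree one. Suppose that $F^{k-1}(x)$ and $F^{k-1}(x')$ agree in every coordinate except possibly the $k$-th. Then
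\begin{equation}\label{eq:oneterm}
(F(x)-F(x'))\cdot(x-x')=(F_k(x)-F_k(x'))(x_k-x_k').
\end{equation}
If $F^{k-1}(x)=F^{k-1}(x')$, the right side vanishes, and \eqref{eq:mono} gives $F^k(x)=F^k(x')$. Hence there is a unique map $\sigma_k$ with $F^k=\sigma_k\circ F^{k-1}$. It is continuous because $F^{k-1}$ is a closed continuous surjection. It changes only the $k$-th coordinate, from $x_k$ to $F_k(x)$, and by \eqref{eq:mono} and \eqref{eq:oneterm} it is nondecreasing in that coordinate. It fixes every fixed point of $F$.

In the smooth case, $\det DF^k$ is a principal minor of $DF$, so it is positive. A proper local diffeomorphism of $\R^n$ is a diffeomorphism. Thus the $F^k$, and hence the $\sigma_k$, are diffeomorphisms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde\psi$ be given by Lemma~\ref{lem:extension}. By Moreau's theorem~\cite[Theorem 31.5]{Rockafellar}, every $z\in\R^n$ can be written in exactly one way as
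$$
z=\tfrac12\big(A(z)+B(z)\big),\qquad B(z)\in\partial\tilde\psi(A(z)),
$$
and both $A$ and $B$ are gradients of convex $C^1$ functions. Thus $z\mapsto(A(z),B(z))$ is a bijection from $\R^n$ onto the graph of $\partial\tilde\psi$. We have $A(z)=B(z)=z$ for $|z|>11L$. In case $(iii)$, $A$ and $B$ are smooth, with positive definite differentials $2(I+H)^{-1}$ and $2H(I+H)^{-1}$, where $H=D^2\tilde\psi\circ A$. By Lemma~\ref{lem:factor}, each of $A$ and $B$ is a composition of $n$ elementary maps supported in $Q_{12L}$, which are diffeomorphisms in case $(iii)$.

There is a smooth embedding $\iota:\R^n\to E$ equal to the identity on $K$. To obtain one, take a smooth compact convex body between $K$ and $E$, and compress its exterior radially into a thin collar. Apply Proposition~\ref{prop:elementary} to the chart $\kappa(x)=\iota(12Lx)$, which does not depend on $\psi$. This gives $\omega$-feedbacks $\bu_A$ and $\bu_B$ that generate $\iota\circ A\circ\iota^{-1}$ and $\iota\circ B\circ\iota^{-1}$, extended by the identity. Let $\bu$ be the reversal of $\bu_A$ followed by $\bu_B$. It has at most $2n$ singular times, and none in case $(iii)$. It satisfies \eqref{eq:uniform} with $C$ and $K'$ independent of $\psi$.

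Let $x\in K$. By Remark~\ref{rem:operations}(b), the trajectories from $x$ correspond bijectively to the points $z$ with $A(z)=x$. These correspond bijectively to the points $y=B(z)$ of $\partial\tilde\psi(x)=\partial\psi(x)\subset K$. The trajectory associated with $z$ ends at $\iota(B(z))=y$. This proves the first assertion of $(i)$. The trajectories starting in $K$ form a compact set for uniform convergence, so $x(\cdot)\mapsto(x(0),x(1))$ is a homeomorphism onto the graph of $\partial\psi$ over $K$. Pushing an optimal plan forward by its inverse proves the second assertion. Finally, $(ii)$ and $(iii)$ follow because $\partial\psi(x)=\{\nabla\psi(x)\}$ wherever $\psi$ is differentiable.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}\label{sec:scalar}

We may assume that $j=1$, and we write $x=(s,y)$. In this subsection $C$ denotes constants that depend only on $n$. For a diffeomorphism $g$ of $\R^n$, let $\tau(g)\in[0,\infty]$ be the infimum of the times $\tau>0$ such that $g$ is the time-$\tau$ map of a field $a\partial_1$, where $a\in C_c^\infty((0,\tau)\times Q_{20})$ and
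\begin{equation}\label{eq:unit}
|a(t,x)-a(t',x')|\le|t-t'|+\omega(|x-x'|).
\end{equation}
Condition \eqref{eq:unit} is preserved when such fields are reversed or placed one after another. Hence $\tau(g^{-1})=\tau(g)$ and $\tau(g\circ g')\le\tau(g)+\tau(g')$, and every time larger than $\tau(g)$ is admissible for $g$. Set
$$
\vartheta(r)=\frac r{\omega(r)}+\sqrt r,\qquad\Lambda(\delta)=\sum_{k\ge0}\vartheta(2^{-k}\delta).
$$
Since $\vartheta$ is nondecreasing, $\Lambda(\delta)\le2\int_0^{2\delta}\vartheta(r)\,dr/r$. Because $\omega$ is non-Osgood, $\Lambda(\delta)$ is finite and tends to $0$ with $\delta$. In particular $\vartheta(r)\to0$ as $r\to0$.

Let $\mathcal E$ be the group of elementary diffeomorphisms in the direction $1$ that are supported in $\overline Q_1$. The next lemma bounds the time needed for $g\in\mathcal E$ in terms of its displacement alone, with no reference to its derivatives.

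\begin{lemma}\label{lem:time}
If $g\in\mathcal E$ and $\|g-\Id\|_\infty\le\delta$, with $0<\delta\le2$, then $\tau(g)\le C\Lambda(\delta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: slowing down.} Suppose that a diffeomorphism $h$ is generated by $b\partial_1$, where $b\in C_c^\infty((0,1)\times Q_{20})$. We claim that, for $A\ge1$ and $r>0$,
\begin{equation}\label{eq:slow}
|b|\le Ar,\quad|\partial_tb|\le Ar,\quad|\nabla_xb|\le A\qquad\Longrightarrow\qquad\tau(h)\le2A\vartheta(r).
\end{equation}
Indeed, since $\omega(r)$ and $r/\omega(r)$ are nondecreasing,
$$
|b(t,x)-b(t,x')|\le2A\min\{r,|x-x'|\}\le\frac{2Ar}{\omega(r)}\,\omega(|x-x'|).
$$
For $\tau=2A\vartheta(r)$ we also have $\tau^2\ge Ar$. Hence $\tau^{-1}b(t/\tau,x)$ satisfies \eqref{eq:unit}.

For $g\in\mathcal E$, the maps $(1-t)\Id+tg$ form an isotopy in $\mathcal E$. We denote its velocity field by $b_g\partial_1$. It vanishes at the fixed points of $g$.

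\emph{Step 2: maps supported in slabs.} Let $\Sigma$ be a translate of $10\delta\Z$, and let $g\in\mathcal E$ fix every $(s,y)$ with $\dist(s,\Sigma)\ge4\delta$. We show that $\tau(g)\le C\Lambda(\delta)$, with no further assumption on $g$. Let $s_i$ be the points of $\Sigma\cap[-9,9]$. The support of $g$ lies in the union of the slabs
$$
R_i=[s_i-4\delta,s_i+4\delta]\times[-1,1]^{n-1}.
$$
Fix $\zeta\in C_c^\infty((-5,5))$ with $\zeta(s)=s$ on $[-4,4]$, and $\eta\in C_c^\infty((-2,2)^{n-1})$ with $\eta=1$ on $[-1,1]^{n-1}$. For $0<r\le\delta$, let $c_r$ be the time-one map of
$$
-(\log2)\,\eta(y)\sum_ir\,\zeta\Big(\frac{s-s_i}r\Big)\,\partial_1.
$$
The terms have disjoint supports contained in $Q_{20}$. Multiplying by a fixed bump function of $t$ with integral one, we get $\tau(c_r)\le C\vartheta(r)$ from \eqref{eq:slow}. For $|s|\le4r$ and $y\in[-1,1]^{n-1}$, the map $c_r$ takes $(s_i+s,y)$ to $(s_i+s/2,y)$. Therefore
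$$
\Gamma_N=c_{2^{1-N}\delta}\circ\dots\circ c_{\delta/2}\circ c_\delta
$$
acts on $R_i$ as $(s_i+s,y)\mapsto(s_i+2^{-N}s,y)$, and $\tau(\Gamma_N)\le C\Lambda(\delta)$ for every $N$.

Reparametrize $b_g$ in time to obtain a coefficient $b$ that vanishes near $t=0$ and $t=1$. The conjugate $\Gamma_N\circ g\circ\Gamma_N^{-1}$ is generated by the smooth field $(\Gamma_N)_*(b\partial_1)$. This field equals
$$
2^{-N}b\big(t,s_i+2^N(s-s_i),y\big)\,\partial_1
$$
on $\Gamma_N(R_i)$, and it vanishes outside these sets. So \eqref{eq:slow} applies with $r=2^{-N}$ and a constant $A$ that depends on $g$ but not on $N$. We obtain
$$
\tau(g)\le2\tau(\Gamma_N)+\tau(\Gamma_N\circ g\circ\Gamma_N^{-1})\le C\Lambda(\delta)+2A\vartheta(2^{-N}),
$$
and we let $N\to\infty$.

\emph{Step 3: the general case.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ where $\dist(s,10\delta\Z)\le2\delta$ and to $0$ where $\dist(s,10\delta\Z)\ge4\delta$. Let $g'\in\mathcal E$ be the time-one map of $\chi(s)b_g\partial_1$. Step 2 applies to $g'$ with $\Sigma=10\delta\Z$. If $\dist(s,10\delta\Z)\le\delta$, the segment from $(s,y)$ to $g(s,y)$ stays in the set where $\chi=1$, so $g'(s,y)=g(s,y)$. Hence Step 2 applies to $(g')^{-1}\circ g$ with $\Sigma=5\delta+10\delta\Z$. The lemma follows from the subadditivity of $\tau$.
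\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Every $g\in\mathcal E$ moves points by at most $2$. By Lemma~\ref{lem:time}, there is $\tau_1=\tau_1(n,\omega)$ with $\tau(g)<\tau_1$ for all $g\in\mathcal E$. If $\sigma$ is a diffeomorphism, it remains only to rescale the time interval $[0,\tau_1]$ to $[0,1]$.

In general, write $\sigma(s,y)=(s+h(s,y),y)$, and let $\varrho_\eps$ be a mollifier on $\R^n$. Since $\partial_sh\ge-1$ in the sense of distributions, the maps
$$
(s,y)\mapsto\big(s+(1-\eps)(h*\varrho_\eps)(s,y),\,y\big)
$$
belong to $\mathcal E$ for small $\eps$. They converge uniformly to $\sigma$. For $g,g'\in\mathcal E$ we have $\|g'\circ g^{-1}-\Id\|_\infty=\|g'-g\|_\infty$. By Lemma~\ref{lem:time}, we can therefore choose $g_k\in\mathcal E$ converging uniformly to $\sigma$, with
$$
\tau(g_k\circ g_{k-1}^{-1})<\tau_k:=2^{-k}\qquad\text{for }k\ge2.
$$
On consecutive intervals of lengths $\tau_1,\tau_2,\dots$, place fields satisfying \eqref{eq:unit} that produce $g_1$, $g_2\circ g_1^{-1},\dots$ in turn. With $\tau_*=\sum_k\tau_k$, this defines a smooth function $a$ on $[0,\tau_*)\times\R^n$ that satisfies \eqref{eq:unit}. It vanishes at the times $\tau_1+\dots+\tau_k$, so \eqref{eq:unit} remains true when we set $a=0$ on $[\tau_*,\tau_*+1]$.

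The solution of $\dot x=a(t,x)\partial_1$ starting from $x$ is unique before $\tau_*$, because $a$ is smooth there. It equals $g_k(x)$ at time $\tau_1+\dots+\tau_k$. By continuity it equals $\sigma(x)$ at time $\tau_*$, and it is constant afterwards. Since $\tau_*$ depends only on $n$ and $\omega$, rescaling $[0,\tau_*+1]$ to $[0,1]$ completes the proof.
\end{proof}

\end{document}
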